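# The Price of Depth in Soft Prototype Stacks: A Landauer Principle and a log log Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A DDCL layer replaces each token by a Boltzmann average of prototypes. Such layers can be stacked and trained on the sum of their losses. This paper asks how small that sum can be at depth $L$ and temperature $T$, and how much of the input a best stack keeps.

For every compactly supported density on $\mathbb R^m$, the optimal total loss is
$$(c_m+o(1))\,\frac m2\,T\log\log\min(L,1/T).$$
The constant $c_m$ is also the sharp constant in a Landauer principle: erasing information costs a stack $c_mT$ per nat. In every dimension, $\frac{3\sqrt3}{4}-1\le c_m\le\frac{\sqrt3-1}{2}$.

It follows that asymptotically optimal stacks do not collapse at any depth, and the number of codes they keep is identified. If the data lie in a hyperplane, the price of depth disappears and the optimal loss is $O(T)$ uniformly in $L$.

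## 1. Introduction

Boltzmann assignment of points to prototypes is the basis of deterministic annealing [3], soft-to-hard quantization [4] and deep $k$-means [5]. One such layer is well understood at low temperature. Its loss approaches the hard quantization error [6], whose high-resolution behaviour is given by Zador's theorem [7].

Deep Dual Competitive Learning (DDCL) [2] trains this layer on the expected squared distance from a token to its prototype. Cirrincione and Kumar [1] stack DDCL layers into a hierarchical compressor. Each level receives the soft centroids of the previous one, and the losses are added. They observe that every level has its own non-negative variance term, and conclude that depth does not weaken the protection against collapse. That observation does not determine the size of the total loss, or what survives when it is minimised.

This paper asks what depth costs. There are two obvious designs. A fine uniform bank leaves tokens in place and pays $mT/2$ at every level, which is linear in $L$. A repeated grid with step of order $\sqrt{T\log L}$ quantizes once and then holds the tokens, at a cost of order $T\log L$. Both are far from optimal.

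The contributions are the following.

1. **Landauer principle** (Theorem 1): the total loss is at least $c_mT$ per nat erased, to leading order, and the constant is sharp. It lies between $0.299$ and $0.367$.
2. **Price of depth** (Theorem 2): the optimal total loss grows like $\log\log L$ and saturates near $L=1/T$. The upper and lower bounds have the same leading constant.
3. **Absence of collapse** (Corollary 1): an asymptotically optimal stack keeps about $(T\log\min(L,1/T))^{-m/2}$ codes.
4. **One spare dimension** (Theorem 3): for data in a hyperplane, every depth is available at cost $O(T)$.

Section 2 recalls the layer, and Section 3 states the results. Section 4 proves them, with the explicit constructions deferred to Appendix A. Section 5 compares them with earlier work, Section 6 discusses their scope, and Section 7 concludes.

## 2. Background

### 2.1 The DDCL layer and its loss

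A *bank* $P$ is a finite multiset in $\mathbb R^m$, in which the point $p$ has multiplicity $a_p$. The assignment, output and loss of a token $z$ are
$$q(p|z)=\frac{a_pe^{-|z-p|^2/T}}{\sum_{p'}a_{p'}e^{-|z-p'|^2/T}},\qquad \mu(z)=\sum_p q(p|z)\,p,\qquad \lambda(z)=\sum_p q(p|z)\,|z-p|^2 .$$

**Fact 1.** *Let $V(z)=\sum_pq(p|z)|p-\mu(z)|^2$. Then $\lambda(z)=|z-\mu(z)|^2+V(z)$. The Jacobian $\nabla\mu(z)$ is positive semidefinite, with trace $2V(z)/T$.*

The first statement is Theorem 1 of [2]. For the second, differentiation shows that $\nabla\mu$ is $2/T$ times the covariance matrix of $q(\cdot|z)$.

In [1] the first term of the decomposition is printed as $\min_p|z-p|^2$. That version fails for $z=0$ and $P=\{-1,1\}$, and it is not used here.

### 2.2 Information measures

Logarithms are natural. Mutual information, differential entropy and relative entropy are written $I$, $H$ and $\mathrm{KL}$ [11]. For random vectors, $\operatorname{Var}$ and $\operatorname{Cov}$ denote traces. Gibbs' inequality states that, for a probability measure $\nu$,
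$$\mathrm{KL}(\nu\|\pi)+\int f\,d\nu\ \ge\ -\log\int e^{-f}\,d\pi. \tag{1}$$
When $\pi$ is Lebesgue measure, $\mathrm{KL}(\nu\|\pi)=-H(\nu)$.

## 3. The DDCL Stack

### 3.1 Definition

**Definition 1.** A *stack* of depth $L$ is a sequence of $L$ banks, with outputs $\mu_\ell$ and losses $\lambda_\ell$. A token $z$ follows the path $z_1=z$, $z_{\ell+1}=\mu_\ell(z_\ell)$, and its *cost* is
$$J(z)=\sum_{\ell=1}^L\lambda_\ell(z_\ell).$$
For a random token $Z\sim\rho$, the total loss is $\mathcal L^{\rm total}=\mathbb E J(Z)$. The *code* $\Pi_\ell$ is a prototype drawn from the assignment of $Z_\ell$ at level $\ell$. The infimum of $\mathcal L^{\rm total}$ over stacks of depth $L$ is $\mathcal L^*(\rho,L,T)$.

This is the hierarchical objective of [1], taken per token and with the encoder frozen. Allowing repeated prototypes does not change the infimum, since they can be separated by an arbitrarily small perturbation.

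**Remark 1.** Let $F(z)=z_{L+1}$. Fact 1 and the arithmetic–geometric mean inequality give
$$J(z)\ge\tfrac12\,mLT\,(\det\nabla F(z))^{1/(mL)}.$$
A stack that roughly preserves volume therefore pays linearly in $L$.

### 3.2 Main results

Put
$$c_-=\frac{3\sqrt3}{4}-1\approx0.299,\qquad c_+=\frac{\sqrt3-1}{2}\approx0.366,\qquad \Lambda=\min(L,1/T).$$

**Theorem 1 (Landauer principle).** *For each $m$ there is $c_m\in[c_-,c_+]$ with the following property. If $0<\gamma<c_m$, there is $C(m,\gamma)$ such that*
$$\mathcal L^{\rm total}\ \ge\ \gamma T\Big[H(Z\,|\,\Pi_L)-\frac m2\log T-C(m,\gamma)\Big] \tag{2}$$
*for every $T$, every stack, and every $\rho$ with bounded density and bounded support. No such inequality holds for any $\gamma>c_m$.*

The quantity $H(Z|\Pi_L)-\frac m2\log T$ is the information erased at resolution $\sqrt T$. It is the logarithm of the effective number of cells of side $\sqrt T$ in which the input may lie once the last code is known.

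**Theorem 2 (Price of depth).** *If $\rho$ is absolutely continuous with bounded support, then*
$$\mathcal L^*(\rho,L,T)=(c_m+o(1))\,\frac m2\,T\log\log\Lambda\qquad\text{as }\Lambda\to\infty .$$
*This value is attained asymptotically with at most $T^{-m/2}$ prototypes per level.*

**Corollary 1 (Absence of collapse).** *Suppose also that $\rho$ has bounded density. Consider stacks with total loss $(1+o(1))\mathcal L^*$ as $\Lambda\to\infty$.*

*(i) At every level, $\exp I(Z;\Pi_\ell)\ge T^{-m/2}(\log\Lambda)^{-m/2-o(1)}$. In particular, the perplexity of the code is at least this large.*

*(ii) At some level $\ell\le\sqrt\Lambda$, with probability $1-o(1)$, the token $Z_\ell$ lies within $\sqrt T$ of a set of $O((T\log\Lambda)^{-m/2})$ points.*

**Theorem 3 (One spare dimension).** *If $\rho$ has bounded support contained in a hyperplane, then $\mathcal L^*(\rho,L,T)\le CT$ for all $L$ and $T$, where $C$ depends only on $m$.*

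## 4. Theoretical Analysis

Dividing all lengths by $\sqrt T$ divides all losses by $T$, so **the layers are taken at temperature 1 from now on**. If the original $\rho$ is supported in the centred ball of radius $R_0\ge1$, the rescaled input lies in the ball of radius $R=R_0T^{-1/2}\ge\sqrt\Lambda$.

The letter $C$ denotes constants that depend only on $m$. A set is *$s$-separated* if its points are at mutual distance at least $s$. The first coordinate vector is $\mathbf u$.

### 4.1 A dimension-free inequality

Let $\kappa=1/c_-$ and $\beta=3\kappa/4$. Define the rate–distortion Lagrangian
$$\Phi(Z)=\inf_U\big\{I(Z;U)+\beta\,\mathbb E\operatorname{Var}(Z|U)\big\},$$
where $U$ ranges over finitely valued random variables jointly distributed with $Z$.

**Proposition 1.** *For every stack and every $Z$ of finite variance,*
$$\mathcal L^{\rm total}\ge c_-\big(\Phi(Z_1)-\Phi(Z_{L+1})\big).$$

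*Proof.* Consider one level, with code $\Pi$ and output $Z'=\mathbb E[\Pi|Z]$. The first step is to show that, for every law of $Z$,
$$I(Z;\Pi)+\beta\,\mathbb E\operatorname{Var}(Z|\Pi)\ \le\ \kappa\,\mathbb E\lambda(Z)+\beta\operatorname{Var}Z'. \tag{3}$$
Let $A,B,D$ be the variances of $Z,Z',\Pi$, and let $G=\operatorname{Cov}(Z,\Pi)=\operatorname{Cov}(Z,Z')$.

The assignment has the form $\log q(p|z)=2z\cdot p+\psi(p)-\phi(z)$. Let $\tilde Z$ be a copy of $Z$ independent of $(Z,\Pi)$. Jensen's inequality gives
$$I(Z;\Pi)\le\mathbb E\log q(\Pi|Z)-\mathbb E\log q(\Pi|\tilde Z)=2G.$$
This is the known bound of mutual information by symmetrised KL information [12, 13].

Also $\mathbb E\operatorname{Var}(Z|\Pi)\le\operatorname{Var}(Z-\frac2{\sqrt3}\Pi)$. The left side of (3) is therefore at most
$$2G+\tfrac34\kappa A-\sqrt3\,\kappa G+\kappa D.$$
Since $\mathbb E\lambda(Z)=\mathbb E|Z-\Pi|^2$, the right side is at least $\kappa(A-2G+D)+\frac34\kappa B$. Using $A+3B\ge2\sqrt3\,G$, the difference is at least
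$$\tfrac\kappa4(A+3B)+(\sqrt3-2)\kappa G-2G\ \ge\ 2G(\kappa c_--1)=0 .$$
This proves (3).

Now generate any $U$ from $Z'$, independently of $\Pi$ given $Z$. Then $I(Z;U)=I(Z';U)$. Apply (3) to the law of $Z$ given $U$ and average:
$$\begin{aligned}\Phi(Z)&\le I(Z;U)+I(Z;\Pi|U)+\beta\,\mathbb E\operatorname{Var}(Z|U,\Pi)\\&\le I(Z';U)+\beta\,\mathbb E\operatorname{Var}(Z'|U)+\kappa\,\mathbb E\lambda(Z).\end{aligned}$$
Hence $\Phi(Z)\le\Phi(Z')+\kappa\,\mathbb E\lambda(Z)$. Summing over the levels completes the proof. ∎

### 4.2 Moving separated tokens

Well-separated tokens can be moved almost for free.

**Lemma 1 (One step).** *There is $s_0=s_0(m)\ge10$ with the following property. Let $x_1,\dots,x_N$ be $s$-separated with $s\ge s_0$, and let $|y_i-x_i|\le1$. There is a bank $(p_i)_{i\le N}$ with $|p_i-y_i|\le1$ such that, whenever $|z-x_i|\le1$,*
$$|\mu(z)-y_i|\le\tfrac12|z-x_i|,\qquad \lambda(z)\le2|y_i-x_i|^2+5|z-x_i|^2+e^{-s^2/2}.$$

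*Proof.* Take any bank with $|p_j-y_j|\le1$ for all $j$. Let $|z-x_i|\le1$ and put $r_j=|x_j-x_i|$. Then $|z-p_i|\le3$ and $|z-p_j|\ge r_j-3$, so
$$\sum_j q(p_j|z)|p_j-p_i|^2\le\sum_{j\ne i}(r_j+4)^2e^{9-(r_j-3)^2}\le e^{-s^2/2}. \tag{4}$$
The last inequality holds for large $s_0$, because at most $(1+2r)^m$ of the $r_j$ are below $r$. Thus $V(z)$ and $|\mu(z)-p_i|^2$ are both at most $e^{-s^2/2}$.

The continuous map $(p_i)\mapsto(y_i+p_i-\mu(x_i))$ therefore sends the product of the closed unit balls about the $y_i$ into itself. At a Brouwer fixed point, $\mu(x_i)=y_i$ for all $i$.

By Fact 1, $\|\nabla\mu\|\le2V\le\frac12$ on the unit ball about $x_i$, which gives the first bound. The second follows from Fact 1 and $|z-\mu(z)|\le|y_i-x_i|+\frac32|z-x_i|$. ∎

**Lemma 2 (Slow motion).** *Let points $x_i(t)$, $0\le t\le\tau$, move at speed at most $v$, where $v\ge1$. Suppose that*
$$|x_i(t)-x_j(t)|^2\ge s^2+t^2\quad(i\ne j),\qquad s\ge s_0,\qquad s^2\ge8\log v .$$
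*There is a stack of depth at most $Cv^2(s+\tau)^3$ that takes any token at distance $\eta\le1$ from $x_i(0)$ to within $\eta$ of $x_i(\tau)$, at cost at most $C/s+7\eta^2$. Each bank consists, for some $t$, of one prototype within distance 1 of each $x_i(t)$. The same holds for the reversed motion.*

*Proof.* For $j=0,1,\dots$, divide $[j,j+1]\cap[0,\tau]$ into $k_j=\lceil v^2(s+j)^2\rceil$ equal steps and apply Lemma 1 to each step. The error halves at each level, so the error terms sum to at most $7\eta^2$. Since $v^2\le e^{s^2/4}$, the other terms on the $j$-th interval sum to at most
$$\frac{2v^2}{k_j}+k_je^{-(s^2+j^2)/2}\le\frac2{(s+j)^2}+2(s+j)^2e^{-(s^2+j^2)/4}.$$
The sum over $j$ is at most $C/s$. ∎

In particular, the lemma applies with $s=h/2$ to a motion of unit duration that stays $h$-separated, provided $h\ge2s_0$ and $v\le e^{h^2/32}$.

**Lemma 3 (Locality).** *Fix a radius $r$ and finitely many stacks of equal depth. To each point $b$ of a finite $h$-separated set, attach the translate by $b$ of one of these stacks. Form the union of the banks at each level. On the ball of radius $r$ about $b$, the output and cost of the union differ from those of the attached stack by $o(1)$ as $h\to\infty$, uniformly in the set and in $b$.*

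*Proof.* On a fixed ball about $b$, the prototypes attached to $b$ contribute at least a positive constant to the normalising sum. The sum of $(1+|z-p|^2)e^{-|z-p|^2}$ over all other prototypes tends to zero, by the packing bound used in (4). So $\mu_\ell$ and $\lambda_\ell$ converge uniformly on every such ball. By continuity, so do their finite compositions. ∎

### 4.3 The erasure constant

An *eraser* is a stack, of any depth, whose last bank is a single point. For a finite set $X$, let $\mathcal E(X)$ be the infimum over erasers of the mean of $J$ on $X$.

**Lemma 4.** *For each $N\ge2$ there is a number $e_N$ such that $|\mathcal E(X)-e_N|\le C/s$ for every $s$-separated set $X$ of $N$ points with $s\ge s_0$ and $s^2\ge8\log N$.*

*Proof.* Let $X$ and $Y$ be two such sets, each labelled in increasing order of the first coordinate. Move $X$ to $Y$ in three stages.

1. Run the motion $x_i+ti\,\mathbf u$ up to a large time $\tau$. It satisfies Lemma 2 with $v=N$.
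2. Interpolate linearly to $y_i+\tau i\,\mathbf u$ in unit time. This motion is $\tau$-separated and its speed does not depend on $\tau$, so it costs at most $C/\tau$.
3. Run the motion $y_i+ti\,\mathbf u$ backwards.

The resulting stack takes $X$ exactly to $Y$, so $\mathcal E(X)\le\mathcal E(Y)+C/s$. By symmetry, $\mathcal E$ has a limit $e_N$ as the separation tends to infinity, with the stated error. ∎

The constant in Theorems 1 and 2 is
$$c_m=\inf_{N\ge2}\frac{e_N}{\log N}. \tag{5}$$

**Proposition 2.** $c_-\le c_m\le c_+$.

*Proof. Lower bound.* Let $Z$ be uniform on an $s$-separated set $X$ of $N$ points. Apply (1) to the law of $Z$ given $U$, with $\pi$ the law of $Z$ and $f(z)=\beta|z-\mathbb E[Z|U]|^2$. This gives
$$\Phi(Z)\ge-\log\sup_y\mathbb E\,e^{-\beta|Z-y|^2}\ge-\log\big(N^{-1}+e^{-\beta s^2/4}\big).$$
The output of an eraser has $\Phi=0$. Proposition 1 and the limit $s\to\infty$ give $e_N\ge c_-\log N$.

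*Upper bound: two tokens.* Put $a=\log N$. The aim is an eraser on the line $\mathbb R\mathbf u$, with last bank $\{0\}$, such that
$$N\,J(0)+J(N\mathbf u)\le(c_++o(1))\,a\qquad(N\to\infty). \tag{6}$$
Arbitrary positive weights $a_p$ may be used. Their ratios can be approximated by ratios of multiplicities, and $J$ is continuous in them.

Let the tokens be at $0$ and $r>0$. Given $p>0$ and $\eta\in(0,1)$, place prototypes at $-\eta p$ and $(1-\eta)p$. Weight them so that token $0$ gives probability $\eta$ to the second. Token $r$ then gives it probability $\theta$, where
$$\operatorname{logit}\theta=\operatorname{logit}\eta+2rp.$$
This level fixes $0$ and sends $r$ to $r'=(\theta-\eta)p$. Its contribution to (6) is
$$N\eta(1-\eta)p^2+(r-r')^2+\theta(1-\theta)p^2. \tag{7}$$

Suppose a target $r'$ satisfies $rr'\ge a/2+\sqrt a$, and set $\operatorname{logit}\eta=-rr'-a/2$. For every $p\ge r'$, both $N\eta$ and $1-\theta$ are at most $e^{a/2-rr'}$. For large $N$, the intermediate value theorem therefore gives $p\in[r',2r']$ with $(\theta-\eta)p=r'$. Call this a *hard step*. By (7) it contributes at most
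$$(r-r')^2+8r'^2e^{a/2-rr'}.$$

Let $r_1^2=a/\sqrt3$. The eraser has four phases.

1. Move from $N$ to $r_1$, crossing each $[j,j+1]\cap[r_1,N]$ in $j^2$ equal hard steps. Here $rr'-a/2\ge r'^2/8$, so the steps are admissible for large $N$. They contribute at most $\sum_{j\ge1}\big(j^{-2}+8j^2(j+1)^2e^{-j^2/8}\big)=O(1)$.
2. Make one hard step to $r_2=(a/2+\sqrt a)/r_1=(\frac{\sqrt3}2+o(1))r_1$. It contributes $(1-\frac{\sqrt3}2)^2r_1^2+o(a)$.
3. Take $p=r_1$ and $\theta=\frac{\sqrt3-1}2$. Then $\operatorname{logit}\eta=\operatorname{logit}\theta-a-2\sqrt a$, so $N\eta p^2=o(1)$. The token moves to $(\theta+o(1))r_1$, and (7) equals $(\frac14+\theta-\theta^2)r_1^2+o(a)$.
4. Apply the bank $\{0\}$. It contributes $\theta^2r_1^2+o(a)$.

The sum is $\frac{3-\sqrt3}2r_1^2+o(a)=c_+a+o(a)$, which proves (6).

*Upper bound: $N$ tokens.* Fix a large $N$ and the eraser in (6). Place one token at $0$ and the others at $(N+i\tau)\mathbf u$, $1\le i<N$, where $\tau\ge2N$. Repeat the following two operations $N-1$ times.

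- Shift all waiting tokens by $-\tau\mathbf u$. This is a reversed motion in Lemma 2, with $v=2$ and $s=N$.
- Absorb the token now at $N\mathbf u$ by running the eraser. Hold each remaining token with a prototype at its own position.

By Lemma 3, all positional errors and holding costs vanish as $\tau\to\infty$. Each token takes part in fewer than $N$ motions, is absorbed at most once, and sits at $0$ during fewer than $N$ absorptions. Hence $e_N\le C+J(N\mathbf u)+NJ(0)$. Now divide by $\log N$ and let $N\to\infty$. ∎

### 4.4 The Landauer principle

The next proposition converts (5) into a bound on the volume that can be erased at a given cost.

**Proposition 3.** *For every eraser and every $t\ge1$,*
$$\operatorname{vol}\{z:J(z)\le t\}\le C\,t^{m/2}e^{t/c_m}.$$

*Proof.* Let $C_0$ bound the error in Lemma 4. Put
$$N=\lceil e^{(t+C_0+1)/c_m}\rceil,\qquad s=\max(s_0,\sqrt{8\log N})\le C\sqrt t .$$
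If $\{J\le t\}$ contained $N$ points that are $s$-separated, then $c_m\log N\le e_N\le t+C_0$. This contradicts the choice of $N$. So the set is covered by fewer than $N$ balls of radius $s$. ∎

The matching construction is stated in the original units.

**Proposition 4.** *Let $\rho$ have bounded support and let $\varepsilon>0$. For all large $\Lambda$ there is a stack of depth at least $L$ with total loss at most $(c_m+\varepsilon)\frac m2T\log\log\Lambda$. Every bank has at most $T^{-m/2}$ prototypes, and the last has $O((T\log\Lambda)^{-m/2})$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* The bounds on $c_m$ are Proposition 2. Let $0<\gamma<c_m$. By Proposition 3, every eraser satisfies
$$\int e^{-J(z)/\gamma}\,dz\le C\sum_{t=1}^\infty t^{m/2}e^{t/c_m-(t-1)/\gamma}=:e^{C(m,\gamma)}<\infty .$$

For a prototype $p$ of the last bank, let $J_p$ be the cost of the eraser obtained by replacing that bank with $\{p\}$. Apply (1) to the law of $Z$ given $\Pi_L=p$, with $\pi$ Lebesgue measure:
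$$H(Z|\Pi_L=p)\le\gamma^{-1}\,\mathbb E[J_p(Z)\,|\,\Pi_L=p]+C(m,\gamma).$$
Average over $p$. Since $\mathbb EJ_{\Pi_L}(Z)=\mathcal L^{\rm total}$, undoing the rescaling gives (2).

For sharpness, apply Proposition 4 to the uniform law on the unit cube. The last code carries at most the logarithm of the bank size. So the information erased is at least $\frac m2\log\log\Lambda-O(1)$, and (2) forces $\gamma\le c_m+\varepsilon$ for every $\varepsilon>0$. ∎

### 4.5 The price of depth

A deep stack with small total loss must contain a level that is almost free. The tokens at such a level must lie in widely separated groups.

**Lemma 5.** *Let $0<\varepsilon<1/18$, $\sigma^2=\frac12\log\frac1{18\varepsilon}$ and $R\ge\sigma$. For any bank, the set $\{x:|x|\le2R,\ \lambda(x)\le\varepsilon\}$ is covered by $(5R/\sigma)^m$ unit balls.*

*Proof.* Let $x,y$ belong to the set, with $r=|x-y|\ge1$. Let $B_x,B_y$ be the balls of radius $1/3$ about them. By Markov's inequality, $q(B_x|x)$ and $q(B_y|y)$ are at least $1/2$, while $q(B_y|x)$ and $q(B_x|y)$ are at most $9\varepsilon$.

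For $p\in B_x$ and $p'\in B_y$,
$$\frac{q(p|x)\,q(p'|y)}{q(p'|x)\,q(p|y)}=e^{2(x-y)\cdot(p-p')}\le e^{4r^2}.$$
Multiplying out and summing over $p,p'$ gives $\frac14\le e^{4r^2}(9\varepsilon)^2$, that is, $r\ge\sigma$. A maximal 1-separated subset is therefore $\sigma$-separated, and so has at most $(5R/\sigma)^m$ points. ∎

*Proof of Theorem 2.* Losses are non-negative, so the upper bound follows by keeping the first $L$ levels in Proposition 4.

For the lower bound, fix $0<\gamma<c_m$ and take any stack of depth $L$. Put
$$t=\gamma\,\frac m2\log\log\Lambda,\qquad n=\lfloor\sqrt\Lambda\rfloor,\qquad W=\{z:|z|\le R,\ J(z)\le t\}.$$
Every $z\in W$ has $\lambda_\ell(z_\ell)\le2t/n$ for at least half of the levels $\ell\le n$. Hence there is a single $\ell\le n$ at which this holds on a set $W'\subset W$ with $\operatorname{vol}W'\ge\frac12\operatorname{vol}W$.

By Fact 1 and the Cauchy–Schwarz inequality, $|z_\ell-z|\le\sqrt{nt}\le R$ on $W$ for large $\Lambda$. Apply Lemma 5 with $\varepsilon=2t/n$, for which $\sigma^2\sim\frac14\log\Lambda$. The points $z_\ell$ with $z\in W'$ then lie in at most $CR^m(\log\Lambda)^{-m/2}$ unit balls.

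Let $y$ be the centre of one of these balls. The first $\ell-1$ levels followed by $\{y\}$ form an eraser. Its cost is at most $t+1$ on the part of $W'$ that lands in the ball. Proposition 3 gives
$$\operatorname{vol}W\le CR^m\,t^{m/2}\,(\log\Lambda)^{-\frac m2(1-\gamma/c_m)}=o(R^m),$$
uniformly over stacks. In the original units $W$ has volume $o(1)$. By absolute continuity it has $\rho$-measure $o(1)$. Thus $\mathcal L^{\rm total}\ge(1-o(1))t$, and $\gamma$ may be taken arbitrarily close to $c_m$. ∎

**Remark 2.** The proof shows more than a bound on the mean. In any stack, all but a vanishing fraction of the tokens pay the full price individually.

*Proof of Corollary 1.* For (i), apply (2) to the first $\ell$ levels. Use $I(Z;\Pi_\ell)=H(Z)-H(Z|\Pi_\ell)$ and Theorem 2, and let $\gamma\uparrow c_m$.

For (ii), choose $\ell\le n=\lfloor\sqrt\Lambda\rfloor$ with $\mathbb E\lambda_\ell(Z_\ell)\le\mathcal L^{\rm total}/n$. Also $\mathbb E|Z_\ell-Z|^2\le n\mathcal L^{\rm total}=o(R^2)$. By Markov's inequality, with probability $1-o(1)$ both $\lambda_\ell(Z_\ell)\le\Lambda^{-1/4}$ and $|Z_\ell|\le2R$. Lemma 5 finishes the proof. ∎

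## 5. Comparison with Related Results

**Hierarchical DDCL.** The closest work is [1], which introduces the objective and shows that it splits level by level. No bound on its optimal value is given there, and none appears to be known. The proofs above depend on the interaction between levels: early levels pay to merge tokens so that later levels are almost free.

**Single soft layers.** The link between Boltzmann assignments and rate–distortion theory is classical [3]. In [6], the loss of one layer is shown to lie within $T\log K$ of the hard distortion for $K$ prototypes, with exponentially small errors under a margin condition. Estimate (4) is a margin estimate of that kind. Such estimates explain the $T\log L$ cost of a repeated grid. Reaching $T\log\log L$ requires merging in stages.

**Thermodynamic erasure.** Landauer's principle [8] bounds the heat released by erasure. Its finite-time refinements use optimal transport [9, 10], and Lemma 2 uses the idea, familiar from that work, that slow transport is cheap. Those theorems concern noisy physical dynamics and do not apply to the deterministic maps studied here. Their quasi-static constant is 1 per nat, whereas $c_m<0.367$.

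**Iterated softmax averaging.** Blurring mean shift [14] is the stack whose bank at each level is the current set of tokens. Self-attention dynamics have clusters with exponentially long lifetimes [15], which reflects the same relation between time and separation as Lemma 5. These works study prescribed dynamics. Theorem 2 optimises over all sequences of banks.

## 6. Discussion

### 6.1 What prevents collapse

The protection against collapse in a stack comes from the size of the total loss. By Theorem 1, a stack with constant output pays at least $(c_m-o(1))\frac m2T\log(1/T)$, however many levels share the work. By Theorem 2, at any depth it is far cheaper to keep almost all of the information.

Proposition 1 gives a non-asymptotic guarantee of the same kind. It holds for finite token sets, and its constants do not depend on the dimension, the depth or the bank sizes.

### 6.2 Limitations

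**The constant.** The exact value of $c_m$ is not determined, nor whether it depends on $m$.

**The model.** The encoder is frozen, the temperature is common to all levels, and there is no projection or pooling between levels. Theorem 2 concerns a population distribution, and its $\log\log$ asymptotics is not a numerical prediction for shallow stacks.

**Training.** The results describe optimal and near-optimal stacks. They do not show that gradient descent finds them.

## 7. Conclusions

Holding tokens through $L\le1/T$ levels at small loss requires gaps of order $\sqrt{T\log L}$. For full-dimensional data, opening these gaps erases $\frac m2\log\log L$ nats, and each nat costs $c_mT$. At greater depths the cloud can be expanded instead, and with one spare dimension the gaps can be opened at bounded cost. The main open question is whether $c_m=(\sqrt3-1)/2$.

## Appendix A. Proofs of Proposition 4 and Theorem 3

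The layer maps are continuous, so some tokens always remain between clusters. The constructions must control these tokens at every depth.

A *grid* is a product of $m$ finite arithmetic progressions, possibly with a single term. It is an *$h$-grid* if all steps equal $h$. A random token $Z$ is *clean* on an $h$-grid $\Gamma$ if
$$Z\in\operatorname{conv}\Gamma\ \text{ almost surely},\qquad \mathbb P\big(\operatorname{dist}(Z,\Gamma)>1/h\big)\le e^{-h^2}.$$
The exceptional tokens are called *strays*. Throughout, $h$ exceeds a large constant.

Suppose a bank has at most $K_0$ prototypes, counted with multiplicity, in any unit ball. With $d=\operatorname{dist}(z,P)$,
$$\lambda(z)\le4d^2+CK_0. \tag{8}$$
Indeed, each prototype with $|z-p|>2d$ has probability at most $e^{-3|z-p|^2/4}$.

If all banks lie within Hausdorff distance $r$ of a convex set containing the input, then $d\le2r$ at every level. This is because each output lies in the convex hull of its bank.

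### A.1 Cleaning

The next lemma uses a random shift, as in dithered quantization [16].

**Lemma 6.** *Let $\Gamma$ be an $h$-grid. Suppose that $\operatorname{dist}(Z,\operatorname{conv}\Gamma)\le h^2$ almost surely, and that $\mathbb P(\operatorname{dist}(Z,\Gamma)>\eta)\le\delta$ with $\eta\le\frac12$. For each integer $k\ge2h^2$, there is a translate $\Gamma'$ of $\Gamma$ such that $k$ levels with bank $\Gamma'$ make the token clean on $\Gamma'$. Their total loss is at most*
$$C\big(\eta^2+h^{-2}+\delta h^4+ke^{-h^2/2}\big).$$

*Proof.* Translate $\Gamma$ by a vector $\xi$ uniform in $[0,1/h]^m$. A product bank acts on each coordinate separately, and its loss is the sum over coordinates. So consider one progression $Q$. Its map $\mu$ is nondecreasing.

Call a point *captured* if it lies within distance 1 of $Q$. By (4), all later iterates of a captured point $z$ lie within $e^{-h^2/4}$ of $Q$. Its remaining cost is at most $2\operatorname{dist}(z,Q)^2+4ke^{-h^2/2}$.

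A point outside $\operatorname{conv}Q$ is captured after one level, by monotonicity. By (8), that level costs at most $Ch^4$.

Every other uncaptured point lies in a gap $(p+1,p+h-1)$ and pays at most $Ch^2$ for the next level. By monotonicity, its image is either captured or in the same gap. In the second case all prototypes are at distance more than 1 from $\mu(z)$. Then $V(z)\ge1$, and so $\mu'(z)\ge2$.

The points of a gap that remain uncaptured after $j$ levels are thus mapped injectively into that gap with derivative at least $2^j$. They have measure at most $h2^{-j}$.

The position of a fixed token relative to $Q$ is uniform on an interval of length $1/h$, which meets at most one gap. So for $j\ge1$ it remains uncaptured after $j$ levels with probability at most $h^22^{-j}$. Its expected cost is therefore at most $Ch^4+4ke^{-h^2/2}$. A token within $\eta$ of $\Gamma$ is captured from the start, and pays at most $2(\eta+1/h)^2+4ke^{-h^2/2}$.

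Averaged over $\xi$, the total loss satisfies the stated bound, and the probability of ending farther than $1/h$ from $\Gamma'$ is at most $mh^22^{1-k}\le\frac13e^{-h^2}$. By Markov's inequality, some $\xi$ makes both quantities at most three times their means. ∎

### A.2 Enlarging the grid step

The step can be enlarged by moving the grid points apart, or by merging them.

**Lemma 7 (Spreading).** *Let $Z$ be clean on an $h$-grid $\Gamma$. Suppose an $h$-separated motion of unit duration carries $\Gamma$ into a $2h$-grid $\Gamma'$, at speed at most $v$, where $h\le v\le e^{h^2/32}$. Then the token can be made clean on a translate of $\Gamma'$ with total loss at most $C/h$.*

*Proof.* Lemma 2 gives a stack of depth at most $Cv^2h^3$, in which non-stray tokens pay at most $C/h$. Its banks lie within Hausdorff distance $Cv$ of $\operatorname{conv}\Gamma$. By (8), the strays contribute at most $Cv^4h^3e^{-h^2}\le C/h$.

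All outputs lie within distance 1 of $\operatorname{conv}\Gamma'$. Apply Lemma 6 to $\Gamma'$, with $\eta=1/h$, $\delta=e^{-h^2}$ and $k=\lceil8h^2\rceil$. ∎

**Lemma 8 (Merging).** *Fix $n\ge2$ and $\varepsilon>0$. For all large $h$, a token clean on an $h$-grid can be made clean on an $nh$-grid with total loss at most $m(e_n+3\varepsilon)$. The sides of the grid grow by $O(h)$, and each bank has $O(1)$ prototypes per point of the current grid. The implied constants and the threshold for $h$ depend only on $m$, $n$ and $\varepsilon$.*

*Proof.* By Lemma 4, for large $s$ the row $\{s\mathbf u,2s\mathbf u,\dots,ns\mathbf u\}$ has an eraser of mean cost at most $e_n+\varepsilon$. Fix such an $s$ and such an eraser. Take $s$ large enough that Lemma 2 applies with $v=n$ and $C/s\le\varepsilon$.

Each non-stray token is attached to a grid point. Perform one round for each coordinate direction $\mathbf u_j$. The round multiplies the step in that direction by $n$, as follows.

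1. Cut the grid into rows $b+\{h,2h,\dots,nh\}\mathbf u_j$, extending it by fewer than $n$ points at each end. There are $n$ possible offsets. Over these offsets, each token occupies each position of a row exactly once. So for some offset the non-stray tokens have expected eraser cost at most $e_n+\varepsilon$. Use that offset.
2. Contract all rows by reversing the motion $b+i(s+t)\mathbf u_j$, $0\le t\le h-s$. At time $t$ the whole configuration is $(s+t)$-separated. By Lemma 2, this takes $O(h^3)$ levels and costs at most $\varepsilon+o(1)$.
3. Run the eraser, rotated to direction $\mathbf u_j$, at all base points $b$ together. By Lemma 3 and continuity, the non-stray tokens contribute at most $e_n+\varepsilon+o(1)$. They end within $o(1)$ of a translate of the grid of base points.

All banks stay within Hausdorff distance $O(h)$ of the convex hull of the initial grid. By (8), the strays contribute $O(h^5e^{-h^2})=o(1)$.

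After $m$ rounds, apply Lemma 6 to the resulting $nh$-grid, with $\eta=o(1)$, $\delta=e^{-h^2}$ and $k=\lceil2n^2h^2\rceil$. This adds $o(1)$. ∎

### A.3 Proof of Proposition 4

By (5), choose $n$ with $e_n\le(c_m+\varepsilon)\log n$. Fix a large $h_0$.

**Merging phase.** Take a smallest $h_0$-grid whose convex hull contains $[-R,R]^m$. Lemma 6, with $\eta=0$, $\delta=1$ and $k=\lceil2h_0^2\rceil$, makes the input clean at cost $O(1)$.

Apply Lemma 8 repeatedly until the step $h=n^gh_0$ first satisfies $h^2\ge64\log\Lambda$. Then $g\log n=\frac12\log\log\Lambda+O(1)$, and the loss so far is at most
$$mg(e_n+3\varepsilon)+O(1)\le(c_m+6\varepsilon)\,\frac m2\log\log\Lambda+O(1).$$

Since $h=O(\sqrt{\log\Lambda})=o(R)$, all grids so far have sides at most $3R$. Each bank therefore has at most $K_0(4R/h_0)^m$ prototypes, where $K_0$ does not depend on $h_0$. This is at most $T^{-m/2}$ once $h_0$ is large. The final grid has at most $(4R/h)^m=O((T\log\Lambda)^{-m/2})$ points.

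**The case $L\le1/T$.** Here $L=\Lambda$. Apply Lemma 6 with $\eta=1/h$, $\delta=e^{-h^2}$ and $k=\max(L,\lceil2h^2\rceil)$. This adds at least $L$ levels at cost $O(1)$.

**The case $L>1/T$.** Here $R=R_0\sqrt\Lambda$, so the grid has diameter at most $\Lambda h$. Dilate it by a factor 2 about its centre. Lemma 7 applies with $v=\Lambda h$, because $\Lambda h\le e^{h^2/32}$. Both inequalities persist when $h$ doubles, so the dilation can be repeated until the depth exceeds $L$. The added loss is at most $\sum_{j\ge0}C/(2^jh)=O(1)$.

In both cases the number of grid points is unchanged. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

### A.4 Proof of Theorem 3

If $m=1$, the input is constant and the optimal loss is zero. Let $m\ge2$, and take the hyperplane to be horizontal.

Let $h_0=h_0(m)$ be large. Choose an $h_0$-grid with a single horizontal layer whose convex hull contains the support. Lemma 6, with $\eta=0$, $\delta=1$ and $k=\lceil2h_0^2\rceil$, makes the input clean at cost at most $C$.

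Suppose the token is clean on a grid of step $h=2^gh_0$ with $2^{g(m-1)}$ layers. Give each vertical column its parity vector $\omega\in\{0,1\}^{m-1}$. Let $\langle\omega\rangle\in\{0,\dots,2^{m-1}-1\}$ be the integer with binary digits $\omega$. In unit time, make three successive motions:

1. Dilate the vertical coordinate by $2^m$ about the lowest layer.
2. Raise each column by $2h\langle\omega\rangle$.
3. Slide each column horizontally by $-h\omega$.

During the first two motions, distinct columns stay at least $h$ apart, and so do the points within a column. During the third, points at different heights are at least $2h$ apart, and points at the same height have the same $\omega$ and move together. The whole motion is therefore $h$-separated.

Its speed is at most $Ch^m\le e^{h^2/32}$. It ends inside a $2h$-grid with $2^{(g+1)(m-1)}$ layers. Lemma 7 restores cleanness at cost at most $C/h$.

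Iterating gives stacks of arbitrarily large depth with total loss at most $C+\sum_{g\ge0}C/(2^gh_0)$. Truncating to $L$ levels and undoing the rescaling proves the theorem. ∎
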